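# Nonsmooth DC programming without a DC decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an $L$-Lipschitz difference-of-convex (DC) function over a convex body of diameter $R$ in $\mathbb R^n$. The usual measure of criticality is the decrease predicted by the convex subproblem of the DC algorithm, and it depends on the chosen decomposition. We give a randomized method that sees only values of the objective and whose output has expected criticality gap at most $\delta$ for each DC decomposition of the objective. It makes $O(n(LR/\delta)^3\log(2nLR/\delta))$ evaluations on average. The components need not be smooth, and their Lipschitz constants do not enter the bound. The linear dependence on $n$ is necessary for methods that use values only. Deterministic methods need exponentially many queries, even with gradients. Randomized methods with gradients have no dimension-free bound: in infinitely many dimensions $n$ there are programs with $1$-Lipschitz components on which accuracy of order $(\log n)^{-3}$ takes $n^{\Omega(1)}$ queries to the objective, whereas polylogarithmically many queries to the components suffice.

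**Keywords** DC programming · Nonsmooth optimization · Derivative-free methods · Oracle complexity

## 1 Introduction

This paper deals with the problem

$$\min_{x\in X} f(x), \tag{1}$$

where $X\subset\mathbb R^n$ is a compact convex set with nonempty interior and diameter at most $R$, and $f:X\to\mathbb R$ is $L$-Lipschitz. A *decomposition* of $f$ is a pair $(f_1,f_2)$ of finite convex functions on an open convex set containing $X$ such that $f=f_1-f_2$ on $X$. We assume that a decomposition exists, but none is given to us.

Local methods for DC programs start from a decomposition. The DC Algorithm (DCA) [25] linearizes $f_2$ and minimizes the resulting convex majorant of $f$. The proximal bundle methods of de Oliveira [9] add a Bregman function and replace $f_1$ with a cutting-plane model. They compute critical points from separate oracles for the two components. Methods aiming at d-stationary points, such as those in [13,24], also work with the components.

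A DC function has infinitely many decompositions, and both the iterates and the meaning of "critical" change from one to another. How to choose well is a standing question in the field [2,21,23]. The experiments in [9] point to a more basic one. There, a general-purpose solver that sees only $f$ needed more evaluations overall than the solvers that see $f_1$ and $f_2$. How much is a decomposition worth? Can a method that knows none obtain the guarantee that a DC method would give with the best one?

We answer these questions for the *criticality gap*, the decrease predicted by the convex subproblem of DCA. This is the standard measure when both components are nonsmooth [1,26].

Our main result (Theorem 1 and Corollary 1) is that no decomposition is needed. A single randomized algorithm, using only values of $f$, returns a point whose expected gap is at most $\delta$ for each decomposition of $f$. If $\Delta$ bounds the initial optimality gap, its expected number of evaluations is, up to logarithmic factors,

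$$n\,\frac{\Delta+\delta}{\delta}\,\frac{L^2R^2}{\delta^2}.$$

For comparison, the standard bound for one given decomposition with $K$-Lipschitz components is $\frac{\Delta+\delta}{\delta}\frac{K^2R^2}{\delta^2}$ subgradient calls. We replace $K^2$ with $nL^2$ and subgradients with values, and we cover all decompositions with one run. The expectation is taken for each decomposition separately. We count evaluations of $f$ only, and we assume that uniform and Gaussian distributions restricted to $X$ can be sampled, which does not involve $f$.

Three lower bounds complement this result.

- Methods using only values need $\Omega(n)$ evaluations at constant accuracy (Proposition 2).
- Deterministic methods need more than $(2\delta)^{1-n}$ queries for $2$-Lipschitz functions on the unit ball, even with gradients (Theorem 2).
- Randomized methods with gradients need $n^{\Omega(1)}$ queries at accuracy of order $(\log n)^{-3}$, for suitable sets $X$ in infinitely many dimensions, even when both components are $1$-Lipschitz (Theorem 3). With component oracles, $O(\log^9n)$ calls suffice on the same class.

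Thus the worst-case cost of not knowing the decomposition is polynomial in the dimension.

The closest earlier results concern other notions of stationarity. Goldstein stationary points of Lipschitz functions can be found at a dimension-free rate with gradients [27], and at $n$ times that rate with values [20]. Lower bounds are given in [18], and deterministic bounds for DC functions in [17]. Goldstein stationarity does not control the criticality gap (see Sect. 2). Getting close to a point with a small Clarke subgradient takes exponentially many queries [19]. Greenstein and Hallak [15] obtain d-stationary cluster points without a decomposition by random exploration. That guarantee is asymptotic, and their rate for DC programs comes from running DCA on a given decomposition. We know of no earlier polynomial bound on the gap of an unknown nonsmooth decomposition.

The algorithm is an instance of the proximal sampler [7,22], applied to the Gibbs measure of $f$ at temperature of order $\delta/n$. The new ingredient is Proposition 1. The DCA map of any decomposition is a composition of two gradients of convex functions, so its divergence is nonnegative. One integration by parts then bounds the expected gap by a Fisher information that does not depend on the decomposition.

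Section 2 defines the gap and the oracle models. Section 3 presents the algorithm, and Sect. 4 analyzes it. Section 5 contains the lower bounds, and Sect. 6 concludes. One technical construction is deferred to the Appendix.

## 2 Basic concepts and measures of criticality

We write $\|\cdot\|$ for the Euclidean norm, $B(0;\varepsilon)$ for the closed ball of radius $\varepsilon$ about the origin, $i_X$ for the indicator function of $X$, and $\partial_\delta$ for the $\delta$-subdifferential.

Fix a decomposition. For $x\in X$ and $q\in\mathbb R^n$, let

$$\Gamma(x,q):=f_1(x)-\min_{y\in X}\big[f_1(y)-\langle q,y-x\rangle\big].$$

Then $\Gamma(x,q)\le\delta$ if and only if $q\in\partial_\delta[f_1+i_X](x)$. The *lower* and *upper criticality gaps* are

$$\Gamma^-(x):=\min_{q\in\partial f_2(x)}\Gamma(x,q),\qquad \Gamma^+(x):=\max_{q\in\partial f_2(x)}\Gamma(x,q).$$

Therefore

$$\Gamma^-(x)\le\delta\iff \partial f_2(x)\cap\partial_\delta[f_1+i_X](x)\ne\emptyset,$$

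$$\Gamma^+(x)\le\delta\iff \partial f_2(x)\subset\partial_\delta[f_1+i_X](x).$$

For $\delta=0$ these conditions are criticality and d-stationarity, respectively [9, Sect. 2]. We prove upper bounds for $\Gamma^+$ and lower bounds for $\Gamma^-$, so every result holds for both gaps.

If $q\in\partial f_2(x)$, then $f_1(y)-f_2(x)-\langle q,y-x\rangle\ge f(y)$ for all $y\in X$. Hence

$$0\le\Gamma^-(x)\le\Gamma^+(x)\le f(x)-\min_Xf\le LR. \tag{2}$$

Adding a differentiable convex function $\omega$ to both components adds the Bregman function of $\omega$ to the subproblem defining $\Gamma$. A statement about all decompositions therefore covers the proximal linearized subproblems of [9, Sect. 3] for all Bregman functions.

Two examples on $X=[-1,1]$ are useful.

- Let $f(x)=x$. The lower gap at $0$ is $1$ for the decomposition $(x,0)$. It is $1/(4K)$ for $(x+Kx^2,Kx^2)$ with $K\ge 1$, and $0$ for $(x+|x|,|x|)$. A small gap for one decomposition says little about another.
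- Let $f(x)=-|x|$, with decomposition $(0,|x|)$. At a small $x\ne0$, the gradients within distance $2|x|$ have $0$ in their convex hull, so $x$ is Goldstein stationary. Its gap is nevertheless $1-|x|$.

Suppose that oracles for $K$-Lipschitz components are available, and that the starting point has optimality gap at most $\Delta$. A point with $\Gamma^-\le\delta$ can then be found with

$$O\big((1+\Delta/\delta)(1+KR/\delta)^2\big) \tag{3}$$

calls. At the current point $x$, take $q\in\partial f_2(x)$ and solve the subproblem to accuracy $\delta/2$ by the projected subgradient method. If its objective decreases by at most $\delta/2$, then $\Gamma(x,q)\le\delta$ and we stop. Otherwise we move to the new point, and $f$ decreases by more than $\delta/2$.

We use two models of access to $f$ alone. In both, queries are points $x\in X$. A *value oracle* returns $f(x)$. A *local oracle* returns the germ of $f$ at $x$, which determines the value and all derivatives that exist there.

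## 3 A proximal sampling method for DC programming

For a temperature $T>0$ and a step size $\eta>0$, define probability measures on $X$ by

$$\pi(dx)\propto e^{-f(x)/T}dx,\qquad \gamma_y(dx)\propto e^{-\|x-y\|^2/(2\eta)}dx,\qquad \pi_y(dx)\propto e^{-f(x)/T}\gamma_y(dx),$$

where $y\in\mathbb R^n$. The proximal sampler [22] alternates the steps

$$y^k\sim\mathcal N(x^k,\eta I),\qquad x^{k+1}\sim\pi_{y^k}. \tag{4}$$

The second step is the sampling counterpart of a proximal step. We carry it out approximately by comparing two independent draws from $\gamma_{y^k}$, a device used in [11,14].

The input consists of $L$, $R$, a point $\hat x\in X$, a bound $\Delta\ge f(\hat x)-\min_Xf$, and tolerances $\delta\in(0,LR]$ and $\varepsilon>0$. The choice $\Delta=LR$ is always valid. We set

$$\Delta':=\Delta+\delta\Big(1+\log\frac{LR}{\delta}\Big),\qquad M:=\Big\lceil\frac{32\,nL^2\Delta'}{\delta\varepsilon^2}\Big\rceil,\qquad \ell:=\Big\lceil2\log\frac{11MLR}{\delta}\Big\rceil,$$

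$$N:=\ell M,\qquad T:=\frac{\delta}{4n},\qquad \eta:=\frac{T^2}{4\ell L^2},\qquad \theta:=\frac{\delta}{LR}. \tag{5}$$

**Algorithm 1** DECOMPOSITION-FREE PROXIMAL SAMPLING

1. Draw $x^0$ uniformly from $\hat x+\theta(X-\hat x)$, and $k^*$ uniformly from $\{1,\dots,N\}$.
2. For $k=0,\dots,k^*-1$:
   - (a) Draw $y^k\sim\mathcal N(x^k,\eta I)$.
   - (b) Draw $z,z'$ independently from $\gamma_{y^k}$ and evaluate $W:=(f(z')-f(z))/T$.
   - (c) With probability $\min\{1,e^{W-1}\}$ set $x^{k+1}:=z$. Otherwise return to (b).
3. Return $\bar x:=x^{k^*}$.

We use the following concentration inequality. If $F$ is $\Lambda$-Lipschitz on $X$ and $z\sim\gamma_y$, then

$$\mathbb E\,e^{\lambda(F(z)-\mathbb EF(z))}\le e^{\lambda^2\eta\Lambda^2/2}\qquad\forall\lambda\in\mathbb R. \tag{6}$$

It follows by Herbst's argument [3, Sect. 5.4] from the logarithmic Sobolev inequality for strongly log-concave measures on convex sets [5].

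**Lemma 1** *Given $y^k=y$, steps (b) and (c) use at most $11$ evaluations on average. The law of $x^{k+1}$ is within total variation distance $e^{1-\ell}$ of $\pi_y$.*

*Proof* The variable $W$ is symmetric, so a trial succeeds with probability at least $1/(2e)$. The expected number of evaluations is thus at most $4e<11$.

Let $A(z):=\mathbb E_{z'}\min\{1,e^{W-1}\}$ and $B(z):=\mathbb E_{z'}e^{W-1}$, and let $a\le b$ be their integrals with respect to $\gamma_y$. The law of $x^{k+1}$ is $(A/a)\gamma_y$. Since $B$ is proportional to $e^{-f/T}$, we have $\pi_y=(B/b)\gamma_y$. The total variation distance is therefore

$$\int\Big(\frac Bb-\frac Aa\Big)_+d\gamma_y\le\frac{b-a}{b}=\frac{\mathbb E(e^{W-1}-1)_+}{b}.$$

Jensen's inequality gives $b\ge e^{-1}$. Applying (6) to $z$ and $z'$ gives $\mathbb Ee^{\lambda W}\le e^{\lambda^2/(4\ell)}$. With $\lambda=2\ell\ge1$ we obtain

$$\mathbb E(e^{W-1}-1)_+\le\mathbb Ee^{\lambda(W-1)}\le e^{-\ell}.\qquad\square$$

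## 4 Convergence analysis

For a probability measure $\nu=r\pi$, let

$$H(\nu):=\int r\log r\,d\pi,\qquad I(\nu):=\int\|\nabla\log r\|^2d\nu$$

be its relative entropy and, when $r$ is smooth and positive, its relative Fisher information. Small Fisher information was proposed in [4] as a notion of stationarity for sampling. It does not require $\nu$ to be close to $\pi$, which would amount to global optimization.

We first show that the exact iteration (4) makes $I$ small on average. We then show that $I$ controls the gap of every decomposition.

### 4.1 Decay of the Fisher information

Chewi and Wibisono [8] prove an averaged Fisher information bound for (4) when $f$ is smooth. The next lemma needs no smoothness. Its proof is the reverse logarithmic Sobolev inequality for the heat kernel [3], written out in our setting.

**Lemma 2** *Let $\nu_k=r_k\pi$ be the law of $x^k$ in the exact iteration (4), and suppose that $r_0$ is bounded. For every $k\ge0$, the density $r_{k+1}$ is the restriction of a positive smooth function on $\mathbb R^n$, and*

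$$\frac\eta2\,I(\nu_{k+1})\le H(\nu_k)-H(\nu_{k+1}).$$

*Proof* Let $\kappa$ be the density of $\mathcal N(0,\eta I)$, and put

$$\tilde\pi(y):=\int\kappa(y-x)\,\pi(dx),\qquad u(y):=\int r_k\,d\pi_y.$$

We have $\tilde\pi(y)\pi_y(dx)=\kappa(y-x)\pi(dx)$. Hence $y^k$ has density $u\tilde\pi$, and

$$r_{k+1}(x)=\int u(y)\kappa(y-x)\,dy.$$

By induction, $u$ is positive and bounded, so $r_{k+1}$ is positive, bounded and smooth. Jensen's inequality gives $\int\tilde\pi\,u\log u\le H(\nu_k)$.

For fixed $x$, let $Q_x$ be the probability measure with density $u(y)\kappa(y-x)/r_{k+1}(x)$, and let $m(x)$ be its mean. Differentiating under the integral gives $\nabla\log r_{k+1}(x)=(m(x)-x)/\eta$. The Kullback–Leibler divergence therefore satisfies

$$\mathrm{KL}\big(Q_x\,|\,\mathcal N(x,\eta I)\big)=\mathrm{KL}\big(Q_x\,|\,\mathcal N(m(x),\eta I)\big)+\frac{\|m(x)-x\|^2}{2\eta}\ge\frac\eta2\|\nabla\log r_{k+1}(x)\|^2.$$

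Integrate with respect to $\nu_{k+1}$. The left-hand side becomes

$$\iint u(y)\kappa(y-x)\log\frac{u(y)}{r_{k+1}(x)}\,dy\,\pi(dx)=\int\tilde\pi\,u\log u-H(\nu_{k+1}),$$

which is at most $H(\nu_k)-H(\nu_{k+1})$. $\square$

### 4.2 From Fisher information to criticality

We test the measure against the DCA step of the unknown decomposition. Vector fields of bounded divergence were used in [28] to bound hitting times of Langevin dynamics. The DCA step may be discontinuous, but its divergence has a one-sided bound that holds for every decomposition.

**Proposition 1** *Let $T>0$, and let $\nu=r\pi$ be a probability measure with $r$ positive and continuously differentiable near $X$. Every decomposition of $f$ satisfies*

$$\int\Gamma^+d\nu\le nT+RT\sqrt{I(\nu)}. \tag{7}$$

*If $f_1$ is strongly convex on $X$ with modulus $\mu>0$, then also*

$$\int\Gamma^+d\nu\le nT+\frac{T^2I(\nu)}{2\mu}. \tag{8}$$

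*Proof* Let $\varphi(q):=\max_{y\in X}[\langle q,y\rangle-f_1(y)]$. This function is convex and Lipschitz on $\mathbb R^n$, and its subgradients lie in $X$. Let $\varphi_\sigma$ be its convolution with a smooth probability density supported in $B(0;\sigma)$. Then $\varphi_\sigma$ is smooth and convex, $\nabla\varphi_\sigma$ takes values in $X$, and $\varphi_\sigma\to\varphi$ uniformly as $\sigma\downarrow0$.

Put $S_\sigma:=\nabla\varphi_\sigma\circ\nabla f_2$, which is defined almost everywhere. We claim that

$$\int\langle\nabla f(x),x-S_\sigma(x)\rangle\,d\nu\le nT+T\int\langle\nabla\log r(x),x-S_\sigma(x)\rangle\,d\nu. \tag{9}$$

For small $s>0$, let $f_{2,s}$ be the mollification of $f_2$ at scale $s$. It is smooth and convex near $X$. The smooth map $S:=\nabla\varphi_\sigma\circ\nabla f_{2,s}$ takes values in $X$. The product of two positive semidefinite matrices has nonnegative trace, so

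$$\operatorname{div}S(x)=\operatorname{tr}\big[\nabla^2\varphi_\sigma(\nabla f_{2,s}(x))\,\nabla^2f_{2,s}(x)\big]\ge0.$$

The Lebesgue density $w$ of $\nu$ is Lipschitz on $X$, and $\nabla w=w\,(\nabla\log r-\nabla f/T)$ almost everywhere. At a boundary point $x$ with outer normal $\mathbf n(x)$, convexity of $X$ gives $\langle x-S(x),\mathbf n(x)\rangle\ge0$. The divergence theorem yields

$$0\le\int_X\operatorname{div}\big(w\,(x-S)\big)\,dx=\int\Big[\Big\langle\nabla\log r-\frac{\nabla f}{T},\,x-S\Big\rangle+n-\operatorname{div}S\Big]d\nu.$$

This proves (9) with $S$ in place of $S_\sigma$. As $s\downarrow0$, we have $\nabla f_{2,s}\to\nabla f_2$ almost everywhere. Bounded convergence gives (9).

Now let $x$ be an interior point of $X$ at which both components are differentiable. Almost every point of $X$ is of this kind. Write $p=\nabla f_1(x)$ and $q=\nabla f_2(x)$, so that $\nabla f(x)=p-q$. Since $\varphi(p)=\langle p,x\rangle-f_1(x)$,

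$$\Gamma^+(x)=f_1(x)-\langle q,x\rangle+\varphi(q)=\varphi(q)-\varphi(p)+\langle p-q,x\rangle.$$

Convexity gives $\varphi_\sigma(q)-\varphi_\sigma(p)\le\langle\nabla\varphi_\sigma(q),q-p\rangle$. Hence

$$\Gamma^+(x)\le\langle\nabla f(x),x-S_\sigma(x)\rangle+2\sup|\varphi-\varphi_\sigma|.$$

Integrate this inequality and apply (9). The bound $\|x-S_\sigma(x)\|\le R$ and the Cauchy–Schwarz inequality give (7) as $\sigma\downarrow0$.

Suppose finally that $f_1$ is strongly convex on $X$. The maximizer defining $\varphi(q)$ is then unique, so $\varphi$ is continuously differentiable. Consequently $S_\sigma(x)\to S_0(x):=\nabla\varphi(q)$, the solution of the subproblem, and (9) holds for $S_0$. Strong convexity gives

$$\Gamma^+(x)=f_1(x)-f_1(S_0(x))-\langle q,x-S_0(x)\rangle\le\langle\nabla f(x),x-S_0(x)\rangle-\frac\mu2\|x-S_0(x)\|^2.$$

Integrating and using (9) together with $T\langle a,d\rangle-\frac\mu2\|d\|^2\le T^2\|a\|^2/(2\mu)$ proves (8). $\square$

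### 4.3 Convergence analysis: main result

**Theorem 1** *Let $X\subset\mathbb R^n$ be a compact convex set with nonempty interior and diameter at most $R$, and let $f$ be $L$-Lipschitz on $X$. Algorithm 1 with parameters (5) makes at most $11N$ evaluations of $f$ on average. Its output $\bar x$ has the following properties.*

(i) *For every decomposition of $f$,*
$$\mathbb E\,\Gamma^+(\bar x)\le\frac\delta2+R\varepsilon.$$

(ii) *For every decomposition with $f_1$ strongly convex on $X$ with modulus $\mu>0$,*
$$\mathbb E\,\Gamma^+(\bar x)\le\frac\delta2+\frac{\varepsilon^2}{2\mu}.$$

(iii) $\mathbb Ef(\bar x)\le f(\hat x)+\delta\,(2+\log(LR/\delta))$.

*Proof* Consider first the exact iteration (4), started from the point $x^0$ of Algorithm 1. Let $|X|$ be the volume of $X$, and let $Z:=\int_Xe^{-f/T}$. If $w_k$ is the Lebesgue density of $\nu_k$, then

$$T\,H(\nu_k)=\int f\,d\nu_k+T\int_X w_k\log w_k+T\log Z. \tag{10}$$

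On the support of $\nu_0$ we have $f\le f(\hat x)+L\theta R=f(\hat x)+\delta$ and $w_0=1/(\theta^n|X|)$. Moreover $Z\le|X|e^{-\min_Xf/T}$. Thus $r_0$ is bounded and

$$T\,H(\nu_0)\le\Delta+\delta+nT\log(1/\theta)\le\Delta'.$$

Sum the inequalities of Lemma 2 and use $H\ge0$ to get

$$\frac{T^2}{N}\sum_{k=1}^NI(\nu_k)\le\frac{2T\Delta'}{\eta N}=\frac{32\,nL^2\Delta'}{\delta M}\le\varepsilon^2.$$

Average the bounds of Proposition 1 over $k=1,\dots,N$, using concavity of the square root in (7). For the exact iteration this gives

$$\mathbb E\,\Gamma^+(x^{k^*})\le\frac\delta4+R\varepsilon,\qquad\text{and in case (ii)}\qquad\mathbb E\,\Gamma^+(x^{k^*})\le\frac\delta4+\frac{\varepsilon^2}{2\mu}.$$

Lemma 2 also gives $H(\nu_k)\le H(\nu_0)$. Since $\int w_k\log w_k\ge-\log|X|$, identity (10) implies

$$\int f\,d\nu_k\le f(\hat x)+\delta+\frac\delta4\log\frac{LR}\delta.$$

By Lemma 1, applied once per iteration, the total variation distance between the output of Algorithm 1 and that of the exact iteration is at most

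$$Ne^{1-\ell}=eM\ell e^{-\ell}\le eMe^{-\ell/2}\le\frac{e\,\delta}{11LR}\le\frac{\delta}{4LR}.$$

By (2), both $\Gamma^+$ and $f-\min_Xf$ take values in $[0,LR]$. Their expectations therefore change by at most $\delta/4$, which proves (i)–(iii). The evaluation count follows from Lemma 1. $\square$

**Corollary 1** *Under the assumptions of Theorem 1, the following statements hold.*

(a) *With $\varepsilon=\delta/(2R)$ and $\Delta=LR$, every decomposition satisfies $\mathbb E\,\Gamma^+(\bar x)\le\delta$. The expected number of evaluations is*
$$O\Big(n\Big(\frac{LR}{\delta}\Big)^3\log\frac{2nLR}{\delta}\Big).$$

(b) *Let $\varepsilon>0$ be arbitrary. For every decomposition and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\partial f_2(\bar x)\subset\partial_{\delta/\alpha}[f_1+i_X](\bar x)+B\big(0;\varepsilon\sqrt{2/\alpha}\big).$$

(c) *Suppose that some decomposition satisfies $\Gamma^+(x)\ge\rho\,(f(x)-\min_Xf)$ on $X$, with $\rho>0$. With the parameters in (a), $\mathbb Ef(\bar x)\le\min_Xf+\delta/\rho$.*

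*Proof* For (a), note that $\Delta'\le2LR$ and apply Theorem 1(i). Part (c) follows from (a).

For (b), let $\mu:=\varepsilon^2/\delta$ and add $\frac\mu2\|\cdot\|^2$ to both components. By Theorem 1(ii) and Markov's inequality, the upper gap of the new decomposition is at most $\delta/\alpha$ with probability at least $1-\alpha$. On this event, take any $q\in\partial f_2(\bar x)$, and let $\bar x+d$ minimize

$$f_1(y)-\langle q,y-\bar x\rangle+\tfrac\mu2\|y-\bar x\|^2$$

over $y\in X$. Then $p:=q-\mu d\in\partial[f_1+i_X](\bar x+d)$. The linearization error of $p$ at $\bar x$ is

$$e:=f_1(\bar x)-f_1(\bar x+d)+\langle p,d\rangle\ge0.$$

The gap of this subproblem equals $e+\frac\mu2\|d\|^2$. Hence $e\le\delta/\alpha$ and $\|p-q\|=\mu\|d\|\le\varepsilon\sqrt{2/\alpha}$. $\square$

### 4.4 Some comments on the guarantee

Part (b) has the form of the approximate criticality condition in [9, Theorem 1], with an inclusion in place of an intersection. For given $\Delta$, its cost depends on $R$ only through logarithms.

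Under the hypothesis of part (c), a DCA step that uses a subgradient attaining $\Gamma^+$ reduces the optimality gap by the factor $1-\rho$. Related Polyak–Łojasiewicz conditions appear in [12]. Part (c) says that the mere existence of such a decomposition permits global minimization with polynomially many values of $f$.

The law of $\bar x$ depends only on $f$ and the input. The exceptional event in (b) may depend on the decomposition, and we do not bound the expected supremum of the gap over all decompositions. The algorithm returns no certificate. Finally, $\Gamma^+(\bar x)\le\delta$ relaxes the inclusion defining d-stationarity, but it does not say that $\bar x$ is close to a d-stationary point.

## 5 Lower bounds for methods that see only the objective

### 5.1 Methods using function values

The factor $n$ in Theorem 1 is already needed for linear functions, by a standard argument.

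**Proposition 2** *Let $X$ be the unit ball. For every randomized algorithm making at most $m<n$ calls to a value oracle, there is a $1$-Lipschitz linear function $f$ such that $\mathbb E\,\Gamma^-(\bar x)\ge1-\sqrt{m/n}$ for the decomposition $(f,0)$.*

*Proof* Let $f=\langle a,\cdot\rangle$, with $a$ uniform on the unit sphere. Then $\Gamma^-(x)=1+\langle a,x\rangle$.

Fix the random choices of the algorithm. Orthonormalize its queries, adding directions if needed, to obtain $u_1,\dots,u_m$. By rotational invariance, the numbers $\langle a,u_i\rangle$ are distributed as the first $m$ coordinates of $a$. Given these numbers, the component of $a$ orthogonal to all the $u_i$ has mean zero. Therefore

$$\mathbb E\langle a,\bar x\rangle\ge-\Big(\mathbb E\sum_i\langle a,u_i\rangle^2\Big)^{1/2}=-\sqrt{m/n}.$$

Averaging over the random choices yields a fixed $a$ with the stated property. $\square$

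### 5.2 Deterministic methods

By (2), a grid search with $O(LR/\delta)^n$ evaluations gives gap at most $\delta$ for all decompositions. Deterministic methods cannot do much better. The proof uses a resisting oracle, as do the deterministic lower bounds for Goldstein stationarity in [16]; see also [10].

**Theorem 2** *Let $X$ be the unit ball of $\mathbb R^n$, $n\ge2$, and let $\delta\in(0,1/2]$. For every deterministic algorithm making at most $(2\delta)^{1-n}$ calls to a local oracle, there are a $2$-Lipschitz function $f$ and a decomposition of it such that $\Gamma^-(\bar x)\ge\delta$.*

*Proof* Put $a(x):=x/\|x\|$ for $x\neq0$, and let $a(0)$ be a fixed unit vector. Answer each query $x$ with the germ of $\langle a(x),\cdot-x\rangle$. Let $\bar x$ be the output, and let $x^1,\dots,x^m$ be the distinct queries other than $\bar x$. Write $a:=a(\bar x)$ and $u_i:=(x^i-\bar x)/\|x^i-\bar x\|$.

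The spherical cap $\{w:\|w\|=1,\ \langle a,w\rangle\le-1/2\}$ projects onto a ball of radius $\sqrt3/2$ in $a^\perp$. Since $m\delta^{n-1}<(\sqrt3/2)^{n-1}$, the balls of radius $\delta$ about the $u_i$ do not cover the cap. Choose $w$ in the cap with $\|w-u_i\|>\delta$ for all $i$. The segment $J:=[\bar x,\bar x+w]$ contains no $x^i$. It lies in $X$, because $\|\bar x+w\|^2\le\|\bar x\|^2-\|\bar x\|+1\le1$.

Let $V(d):=\|d-\langle w,d\rangle w\|-\delta\langle w,d\rangle$. The angle between $w$ and $u_i$ exceeds $\delta$, so $V(x^i-\bar x)>0$. Choose $\zeta>0$ smaller than all these values, and set

$$U(y):=\max\{\langle a,y-\bar x\rangle,\ V(y-\bar x)-\zeta\}.$$

This function is convex and $2$-Lipschitz. It is positive at each $x^i$ and equals $\langle a,y-\bar x\rangle$ near $\bar x$. It also satisfies $U(\bar x+tw)\le-\delta t$ for $t\in[0,1]$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|t\chi'(t)|\le1$. Let $P$ be the sum of the functions

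$$\langle a(x^i),y-x^i\rangle\,\chi(\|y-x^i\|/s),\qquad i=1,\dots,m,$$

and of a smooth nonnegative $1$-Lipschitz bump that is positive at $\bar x$. Take the supports so small that they are pairwise disjoint and those of the first $m$ terms miss $J$. Then $P$ is smooth, compactly supported and $2$-Lipschitz, and $U<P$ on $J$. The function $f:=\min\{U,P\}$ is $2$-Lipschitz and agrees with all the answers.

Choose a strongly convex quadratic $Q$ such that $J\subset\{Q<0\}$ and the ellipsoid $\{Q\le0\}$ lies in the open set $\{U<P\}$. Choose $K>0$ so large that $KQ-P$ is convex, and put

$$f_1:=U+KQ_+,\qquad f_2:=(U-P)_++KQ_+.$$

Then $f=f_1-f_2$, and $f_1$ is convex. On $\{U<P\}$ we have $f_2=KQ_+$, and on $\{Q>0\}$ we have $f_2=\max\{KQ,\ U+KQ-P\}$. These two open sets cover $\mathbb R^n$. Thus $f_2$ is locally convex, and hence convex.

Near $J$ we have $f_2=0$ and $f_1=U$. Therefore $\Gamma^-(\bar x)\ge U(\bar x)-U(\bar x+w)\ge\delta$. $\square$

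### 5.3 Randomized methods using gradients

The components in Theorem 2 may have very large Lipschitz constants. The next result concerns $1$-Lipschitz components, for which the bound (3) is dimension-free.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. For every integer $j\ge1$ there is a compact convex set $X\subset\mathbb R^n$ with nonempty interior and diameter at most $2$, where $2^j\le n\le C^j$. For every randomized algorithm making at most $2^j$ calls to a local oracle on $X$, there are $1$-Lipschitz convex functions $f_1,f_2$ on $\mathbb R^n$ such that its output on $f=f_1-f_2$ satisfies*

$$\mathbb P\big[\Gamma^-(\bar x)\ge c\,j^{-3}\big]\ge\tfrac12.$$

By (3), half of this gap is reached with $O(j^9)$ calls to the components.

The proof has two ingredients. The first is a function whose coordinates must be discovered one at a time, that is, a zero-chain in the sense of [6]. Our chain is exponentially long in $j$, while its slope is only polynomially small relative to the Lipschitz constants of its components. Put

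$$m:=2^{j+1}-1,\qquad \epsilon:=\frac1{26j\sqrt{2j+1}},\qquad s:=\frac1{8\cdot15^j\sqrt{2j+1}},\qquad\beta:=\frac{2\sqrt m}{s}.$$

**Lemma 3** *There are differentiable $1$-Lipschitz convex functions $g,h$ on $\mathbb R^m$, with $\nabla g$ being $\beta$-Lipschitz, such that $F:=g-h$ has the following properties at every $x\in\mathbb R^m_+$.*

(i) *If $x_i,\dots,x_m\le s$, then $F(x)=F(x_1,\dots,x_i,0,\dots,0)$.*

(ii) *If $x_m\le s$, there is a unit vector $y\ge0$ with $\langle\nabla F(x),y-x\rangle\le-\epsilon$.*

The proof is in the Appendix.

Property (ii) alone gives only an exponentially small gap, because $\beta$ is large. The second ingredient enlarges the gap by adding variables that the objective ignores near zero but the components do not. Hidden descent directions were used for a different purpose in [19]. Put

$$\rho:=\epsilon^2/320,\qquad\tau:=\rho/(3\beta).$$

**Lemma 4** *There are $\frac52$-Lipschitz convex functions $\phi_1,\phi_2$ on $\mathbb R^m\times\mathbb R^{m+1}$ with the following properties.*

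(a) *If $\|v\|<\tau$, then $\phi_1(x,v)-\phi_2(x,v)=F(x)$.*

(b) *Suppose that $x\ge0$, $\|x\|\le1$, $x_m\le s$ and $\|v\|<\tau$. Let $y$ be given by Lemma 3(ii), and put $w:=\frac\epsilon{16}(y-x)$. There is $v'$ with $\|v'\|\le1$ such that, for all $q\in\partial\phi_2(x,v)$,*

$$\phi_1(x+w,v')-\phi_1(x,v)-\langle q,(w,v'-v)\rangle\le-\epsilon^2/64.$$

*Proof* Let $g^*$ be the conjugate of $g$. Its domain lies in the unit ball, and below $p$ and $p'$ range over this domain. Put

$$l_p(x):=\langle p,x\rangle-g^*(p),\qquad\Phi(p):=\big(p,-\tfrac12\|p\|^2\big).$$

The map $\Phi$ is $\sqrt2$-Lipschitz on the unit ball. Since $\nabla g$ is $\beta$-Lipschitz,

$$l_p(x)\le g(x)-\frac{\|p-\nabla g(x)\|^2}{2\beta}, \tag{11}$$

with equality at $p=\nabla g(x)$. Define

$$\Sigma(x,v):=\sup_p\,\big[l_p(x)+\langle\Phi(p),v\rangle\big],\qquad\phi_2(x,v):=h(x)+\Sigma(x,v),$$

$$\phi_1(x,v):=\sup_{\|p-p'\|\le\rho}\,\big[l_{p'}(x)+l_p(x)+\langle\Phi(p),v\rangle\big].$$

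The affine functions defining $\Sigma$ have slopes of norm at most $3/2$. Those defining $\phi_1$ have slopes of norm at most $5/2$. Hence $\phi_1$ and $\phi_2$ are convex and $\frac52$-Lipschitz.

Comparing with $p=\nabla g(x)$ and using (11), we see that the supremum defining $\Sigma$ may be restricted to

$$\|p-\nabla g(x)\|\le3\beta\|v\|. \tag{12}$$

If $\|v\|<\tau$, every such $p$ can be paired with $p'=\nabla g(x)$. This gives $\phi_1\ge g+\Sigma$. The reverse inequality always holds, which proves (a).

For (b), let $p_0:=\nabla g(x)$. By (12) and $\|v\|<\tau$, only indices with $\|p-p_0\|\le\rho$ matter for $\Sigma$ in a neighborhood of $(x,v)$. Their slopes are within $\sqrt3\rho$ of $(p_0,\Phi(p_0))$. Every $q\in\partial\phi_2(x,v)$ therefore satisfies

$$\big\|q-(\nabla h(x)+p_0,\ \Phi(p_0))\big\|\le2\rho. \tag{13}$$

Take $v':=\frac12(p_0,1)$, so that $\langle\Phi(p)-\Phi(p_0),v'\rangle=-\frac14\|p-p_0\|^2$. Writing $t=\|p-p_0\|$ and using $l_p\le g$, we obtain

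$$\phi_1(x+w,v')\le2g(x)+2\langle p_0,w\rangle+\langle\Phi(p_0),v'\rangle+\rho\|w\|+\sup_{t\ge0}\Big(2t\|w\|-\frac{t^2}4\Big).$$

The last supremum equals $4\|w\|^2$. The choice $p=p'=p_0$ gives $\phi_1(x,v)\ge2g(x)+\langle\Phi(p_0),v\rangle$. We also have $\|w\|^2\le2(\epsilon/16)^2$ and $\|(w,v'-v)\|\le2$. Together with (13), these estimates bound the expression in (b) by

$$\langle\nabla F(x),w\rangle+4\|w\|^2+5\rho\le-\frac{\epsilon^2}{16}+\frac{\epsilon^2}{32}+\frac{\epsilon^2}{64}=-\frac{\epsilon^2}{64}.\qquad\square$$

*Proof of Theorem 3* Put $t:=\tau/\sqrt{m+1}$, which is at most $s$, and $b:=\lceil4m/t^2\rceil$. Let $B_+^d$ denote the nonnegative part of the unit ball of $\mathbb R^d$, and set

$$X:=B_+^{mb}\times B_+^{2(m+1)b}.$$

This set has diameter $2$. Its dimension $n=(3m+2)b$ lies between $2^j$ and $C^j$ for an absolute constant $C$.

*The instance.* Split the coordinates into consecutive blocks of size $b$, and choose one *secret* coordinate in each block, uniformly and independently. For $z\in\mathbb R^n$, let $x(z)\in\mathbb R^m$ list the secret coordinates of the first factor. Let $v^+(z),v^-(z)\in\mathbb R^{m+1}$ list those of the second factor, and put $v(z):=v^+(z)-v^-(z)$. Define

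$$f_i(z):=\tfrac14\,\phi_i(x(z),v(z)),\qquad i=1,2.$$

The linear map $z\mapsto(x(z),v(z))$ has norm $\sqrt2$, so both functions are convex and $1$-Lipschitz.

*What the algorithm sees.* Fix the random choices of the algorithm. Since $2^j\le m-1$, we may assume that it makes exactly $m-1$ queries $z^1,\dots,z^{m-1}$ and returns $z^m$. Consider a simulated run in which the $i$th query is answered with the germ of

$$z\mapsto\tfrac14F(x_1(z),\dots,x_i(z),0,\dots,0).$$

In this run, $z^i$ depends only on the first $i-1$ secrets of the first factor. Call $z^i$ *good* if all its other secret coordinates, in both factors, are smaller than $t$.

A point of $X$ has at most $2/t^2$ coordinates that are at least $t$. Given the first $i-1$ secrets, the point $z^i$ thus fails to be good with probability at most $2/(t^2b)$. Hence all of $z^1,\dots,z^m$ are good with probability at least $1/2$.

On this event, the inequalities $\|v(z)\|<\tau$ and $x_i(z),\dots,x_m(z)<s$ hold in a neighborhood of $z^i$. By Lemmas 4(a) and 3(i), the simulated answers are the true ones. The simulated run then coincides with the actual run.

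*The gap at the output.* On the same event, Lemma 4(b) applies at $(x(z^m),v(z^m))$ and provides $y$, $w$ and $v'$. Define a point $z'$ as follows.

- Its first factor is $1-\epsilon/16$ times the first factor of $z^m$, plus $\epsilon/16$ times the vector carrying $y$ on the secret coordinates and zero elsewhere.
- Its second factor carries the positive and negative parts of $v'$ on the secret coordinates and is zero elsewhere.

Then $z'\in X$, $x(z')=x(z^m)+w$ and $v(z')=v'$. Lemma 4(b) and the chain rule for subdifferentials give $\Gamma^-(z^m)\ge\epsilon^2/256\ge cj^{-3}$.

This holds with probability at least $1/2$ over the secrets, for every value of the random choices. By averaging, some fixed choice of secrets has the stated property. $\square$

## 6 Concluding remarks

For a Lipschitz DC function on a convex body, one run of a derivative-free sampler produces a point with small expected criticality gap for each decomposition. The number of evaluations is polynomial and does not depend on the size or smoothness of the components. Randomization is necessary, and the dependence on the dimension is optimal for value oracles up to logarithmic factors.

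Knowing a decomposition still helps. With Lipschitz components it gives a dimension-free bound, which no method using only local information on the objective can match.

Two questions remain open. With gradients of $f$, the optimal power of $n$ lies between the small exponent given by Theorem 3 and $1$. We also do not know whether the cubic dependence on $LR/\delta$ is optimal among methods whose cost is nearly linear in $n$.

## A Appendix

### A.1 A long chain with small DC components

We construct piecewise affine functions $F_j$ on $\mathbb R_+^{m_j}$, where $m_j=2^{j+1}-1$. Let $E_j:=15^j$ and $F_0(x):=1-2x$.

In the step from $j$ to $j+1$, write $E=E_j$ and $E'=15E$. Write points as $(a,b,k)$, with $a,b\in\mathbb R_+^{m_j}$ and $k\ge0$, and define

$$B:=\max\{F_j(a),\,F_j(b)-12E\},\qquad A:=\max\{B,\,-E'-k\},\qquad F_{j+1}:=\min\{A,\,E'-2k\}.$$

A star denotes the last coordinate of a vector, as in $x_*$ or $a_*$.

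**Lemma 5** *For every $j\ge0$, the following statements hold on $\mathbb R_+^{m_j}$.*

(a) *$F_j$ is built by maxima and minima from functions $c-\lambda x_i$ with $c\le E_j$ and $\lambda\in\{1,2\}$.*

(b) *$E_j-2\max\{x_*,2E_j\}\le F_j(x)\le E_j-2x_*$.*

(c) *If $x_i,\dots,x_{m_j}\le2$, then $F_j(x)=F_j(x_1,\dots,x_i,0,\dots,0)$.*

(d) *On each cube $x+[0,1]^{m_j}$, the function $F_j$ depends on at most $2j+1$ coordinates.*

(e) *There is an $11j$-Lipschitz convex function $H_j$ with $0\le H_j\le9E_j$ such that $F_j+H_j$ is convex.*

*Proof* All statements hold for $j=0$, with $H_0=0$. Assume them for $j$. Statement (a) for $j+1$ is immediate from the definition. We will use that $A\le E$. We will also use two consequences of (b): $F_j(a)=E-2a_*$ when $a_*\ge2E$, and $F_j(a)\ge-3E$ when $a_*\le2E$.

(b) The upper bound is clear. The lower bound follows from $A\ge-E'-k\ge E'-2\max\{k,2E'\}$.

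(c) There is nothing to prove if $i$ is the last index. Otherwise $k\le2$ and $b_*\le2$. Then $F_j(b)-12E\ge-E'\ge-E'-k$ and $A\le E\le E'-2k$, so $F_{j+1}=B$. If $i$ indexes a coordinate of $b$, apply the induction hypothesis to $b$. If it indexes a coordinate of $a$, then $a_*\le2$ and $F_j(a)\ge-3E\ge F_j(b)-12E$. In that case $F_{j+1}=F_j(a)$, and the induction hypothesis applies to $a$.

(d) If $F_j(b)-12E<F_j(a)$ throughout the cube, then $F_{j+1}$ does not depend on $b$ there. Otherwise $F_j(a)\le-11E$ at some point of the cube. By (a), $F_j(a)$ varies by at most $2$ on the cube, so $F_j(a)<-3E$ throughout. Then $a_*>2E$ and $F_j(a)=E-2a_*$ throughout. In both cases $F_{j+1}$ depends on at most $(2j+1)+2$ coordinates.

(e) Put

$$\tilde H:=\max\{H_j(a)+9(4E-a_*),\ H_j(b)\}.$$

This function is convex and $(11j+9)$-Lipschitz, with values in $[0,45E]$. If $a_*\le6E$, then $F_j(a)\ge-11E$ by (b), so $B=F_j(a)$. We check convexity of $B+\tilde H$ on three overlapping regions.

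- If $a_*<3E$, then $B+\tilde H=F_j(a)+H_j(a)+9(4E-a_*)$.
- If $2E<a_*<6E$, then $B=E-2a_*$ is affine.
- If $a_*>5E$, then $B+\tilde H=\max\{E-2a_*+H_j(b),\ F_j(b)+H_j(b)-12E\}$.

Thus $B+\tilde H$ is locally convex, and hence convex. So is $A+\tilde H=\max\{B+\tilde H,\ \tilde H-E'-k\}$. Now put

$$H_{j+1}:=\big(\tilde H+\max\{A,\,E'-2k\}+5E'\big)_+.$$

This function is convex because $A+\tilde H$ and $\tilde H$ are. It is $11(j+1)$-Lipschitz by (a), and it is at most $45E+6E'=9E'$.

If $k<3E'$, the expression in parentheses is positive, and

$$F_{j+1}+H_{j+1}=A+\tilde H+6E'-2k.$$

If $k>2E'$, then $F_{j+1}$ is affine by (b). Hence $F_{j+1}+H_{j+1}$ is locally convex, and therefore convex. $\square$

### A.2 Proof of Lemma 3

Let $K:=13j$. By Lemma 5, the functions $F_j+H_j$ and $H_j$ are convex and $K$-Lipschitz on $\mathbb R^m_+$. Extend them to $K$-Lipschitz convex functions $G$ and $H$ on $\mathbb R^m$ by infimal convolution with $K\|\cdot\|$. With $u$ uniform on $[0,1]^m$, define

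$$g(x):=\frac sK\,\mathbb E\,G(x/s+u),\qquad h(x):=\frac sK\,\mathbb E\,H(x/s+u).$$

These functions are convex, differentiable and $1$-Lipschitz. The symmetric difference of a unit cube and its translate by $d$ has volume at most $2\|d\|_1\le2\sqrt m\|d\|$. Hence $\nabla g$ is Lipschitz with constant $2\sqrt m/s=\beta$. For $x\ge0$,

$$F(x)=\frac sK\,\mathbb E\,F_j(x/s+u),\qquad\nabla F(x)=\frac1K\,\mathbb E\,\nabla F_j(x/s+u).$$

Property (i) now follows from Lemma 5(c).

For (ii), Lemma 5(a) shows that $\nabla F(x)\le0$ and $\|\nabla F(x)\|_1\ge1/K$. By Lemma 5(d), this vector has at most $2j+1$ nonzero entries. Therefore

$$\|\nabla F(x)\|\ge\frac1{K\sqrt{2j+1}}=2\epsilon.$$

Suppose that $x_m\le s$. Near almost every point $\xi=x/s+u$, the function $F_j$ coincides with one of the affine functions $c-\lambda\xi_i$ of Lemma 5(a). Since $\xi_*\le2$, Lemma 5(b) gives $\lambda\xi_i=c-F_j(\xi)\le4E_j$. As $x_i\le s\xi_i$, we conclude that

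$$-\langle\nabla F(x),x\rangle\le\frac{4E_js}{K}=\epsilon.$$

The unit vector $y:=-\nabla F(x)/\|\nabla F(x)\|$ is nonnegative and satisfies $\langle\nabla F(x),y-x\rangle\le-2\epsilon+\epsilon=-\epsilon$. $\square$

## References

1. Abbaszadehpeivasti, H., de Klerk, E., Zamani, M.: On the rate of convergence of the difference-of-convex algorithm (DCA). J. Optim. Theory Appl. **202**, 475–496 (2024)
2. Ahmadi, A.A., Hall, G.: DC decomposition of nonconvex polynomials with algebraic techniques. Math. Program. **169**, 69–94 (2018)
3. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer, Cham (2014)
4. Balasubramanian, K., Chewi, S., Erdogdu, M.A., Salim, A., Zhang, S.: Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In: Conference on Learning Theory (2022)
5. Bobkov, S.G., Ledoux, M.: From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. **10**, 1028–1052 (2000)
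6. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
7. Chen, Y., Chewi, S., Salim, A., Wibisono, A.: Improved analysis for a proximal algorithm for sampling. In: Conference on Learning Theory (2022)
8. Chewi, S., Wibisono, A.: Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859 (2026)
9. de Oliveira, W.: Proximal bundle methods for nonsmooth DC programming. J. Glob. Optim. **75**, 523–563 (2019)
10. Ding, Y., Yuan, Y.-x.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
11. Fan, J., Yuan, B., Chen, Y.: Improved dimension dependence of a proximal algorithm for sampling. In: Conference on Learning Theory (2023)
12. Faust, O., Fawzi, H., Saunderson, J.: A Bregman divergence view on the difference-of-convex algorithm. In: International Conference on Artificial Intelligence and Statistics (2023)
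13. Feng, Z., Yuan, Y.: A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084 (2026)
14. Gopi, S., Lee, Y.T., Liu, D.: Private convex optimization via exponential mechanism. In: Conference on Learning Theory (2022)
15. Greenstein, D., Hallak, N.: Achieving directional-stationarity from a single random direction step. arXiv:2605.22045 (2026)
16. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. In: Conference on Learning Theory (2023)
17. Kong, S., Lewis, A.S.: The cost of nonconvexity in deterministic nonsmooth optimization. Math. Oper. Res. **49** (2024)
18. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
19. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23** (2022)
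20. Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. J. Mach. Learn. Res. **25** (2024)
21. Le Thi, H.A., Pham Dinh, T.: Open issues and recent advances in DC programming and DCA. J. Glob. Optim. **88**, 533–590 (2024)
22. Lee, Y.T., Shen, R., Tian, K.: Structured logconcave sampling with a restricted Gaussian oracle. In: Conference on Learning Theory (2021)
23. Niu, Y.-S.: Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926 (2026)
24. Pang, J.-S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. **42**, 95–118 (2017)
25. Pham Dinh, T., Le Thi, H.A.: Convex analysis approach to DC programming: theory, algorithms and applications. Acta Math. Vietnam. **22**, 289–355 (1997)
26. Yurtsever, A., Sra, S.: CCCP is Frank–Wolfe in disguise. In: Advances in Neural Information Processing Systems (2022)
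27. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: International Conference on Machine Learning (2020)
28. Zhang, Y., Liang, P., Charikar, M.: A hitting time analysis of stochastic gradient Langevin dynamics. In: Conference on Learning Theory (2017)
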